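# Identification with Rare Missed Detections: Erasure Decoding and the AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order identification capacity of the additive white Gaussian noise channel (AWGNC) is known when the missed-detection probability $\varepsilon$ is fixed and the false-activation probability $\delta$ vanishes. We ask what it costs to make missed detections the rare event instead. On every channel with finitely many inputs, we show that they cost as much as undetected errors do in transmission with an erasure option. The logarithm of the largest number $N^*$ of messages is $\delta^2$ times the size of the best erasure code with total error $\varepsilon+\delta$ and undetected error $\varepsilon$. This holds up to a slack in the errors and factors polynomial in the slack and in the logarithm of the alphabet size. For the AWGNC we prove

$$\log\log N^*=nC-\sqrt{nV}\,\mathrm Q^{-1}(\varepsilon+\delta)+\log\varepsilon+2\log\delta+O\Big(\log\frac n{\varepsilon+\delta}+\frac{\log^2\varepsilon}{n}\Big),$$

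provided that $\varepsilon+\delta$ is bounded away from one and $\varepsilon,\delta\ge e^{-cn}$ for a small constant $c>0$. When $\delta\to0$, the best missed-detection exponent equals the best undetected-error exponent at every positive rate, on the AWGNC and on all discrete memoryless channels.

**Index Terms:** randomized identification, AWGN channels, missed detection, erasure decoding, quantization.

## I. Introduction

In alarm and wake-up systems, each receiver only needs to know whether it is the one being called. Ahlswede and Dueck [1] showed that randomized encoding lets the number of receivers grow double exponentially in the blocklength. Two errors can occur: the intended receiver may miss the call (type I, probability $\varepsilon$), or another receiver may be activated (type II, probability $\delta$). For an alarm, the first is usually much more serious.

Han and Verdú [2] based the converse theory on channel resolvability. Han [3] treated continuous inputs, and Hayashi [4] gave nonasymptotic bounds. Watanabe [5] found the second-order term for discrete memoryless channels (DMCs). Liu, Li, Zhang, Wang, Yan and Ma [6] obtained the Gaussian counterpart,

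$$\log\log N^*=nC-\sqrt{nV}\,\mathrm Q^{-1}(\varepsilon)+O(\log n),\qquad \varepsilon\text{ fixed},\ \delta\to0. \tag{1}$$

Later work covers second-order rates with feedback [7] and error exponents of deterministic Gaussian identification [8].

In (1), a fixed fraction of the calls is lost. How many messages must be given up if misses are to be exponentially rare, while occasional false activations are tolerated? The quantizer of [6] invites this question, since it preserves probabilities to exponential accuracy at a cost of only $O(\log n)$. However, the converses of [5], [6] cannot answer it. They work with total variation distance, so they depend on the two errors only through $\varepsilon+\delta$.

The closest results we know concern DMCs. Ahlswede and Dueck [1] achieved a type-I exponent of sphere-packing form, which typically vanishes quadratically at capacity. They also showed that a type-II exponent $E_2$ costs $2E_2$ in rate when the type-I exponent is positive but arbitrarily small. Ahlswede, Cai and Zhang [9] proved that identification with *no* misses has the same capacity as transmission with no undetected errors. That capacity is zero when all transition probabilities are positive.

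This paper makes two contributions.

1. We reduce identification to erasure decoding, and conversely, by one-shot bounds for every finite-input channel and all $\varepsilon\ge0$, $\delta>0$ with $\varepsilon+\delta<1$. The theorem of [9] follows from the case $\varepsilon=0$. The converse does not use resolvability.
2. We find the cost of both errors on the AWGNC, down to $e^{-cn}$. When the other error is fixed, one nat of type-I reliability costs one nat of $\log\log N^*$ to leading order, and one nat of type-II reliability costs two.

Section II gives the definitions, Section III states and proves the results, and Section IV concludes. Table I compares the results with earlier work.

**Table I. Comparison with earlier work.**

| Work | Setting | Result |
|---|---|---|
| Ahlswede and Dueck [1] | DMC, exponential errors | Achievable exponents; $R+2E_2\le C$ |
| Ahlswede, Cai and Zhang [9] | DMC, $\varepsilon=0$, $\delta\to0$ | Zero-undetected-error capacity |
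| Watanabe [5] | DMC, $\varepsilon$ fixed, $\delta\to0$ | Second-order term |
| Liu et al. [6] | AWGNC, $\varepsilon$ fixed, $\delta\to0$ | Equation (1) |
| Theorem 1 | Finite inputs, $\varepsilon+\delta<1$ | One-shot equivalence with erasure decoding |
| Theorem 2 | AWGNC, $\varepsilon,\delta\ge e^{-cn}$ | The terms $\log\varepsilon+2\log\delta$ |

*Notation Conventions:* Logarithms are natural. $H$ is entropy, $I(\cdot\,;\cdot)$ is mutual information, and $\mathrm Q$ is the standard normal tail function. An output distribution and its density share a symbol, and $F(\phi)=\int\phi\,dF$. We write $[N]=\{1,\dots,N\}$.

## II. Background

### A. Identification via Channels

A channel assigns to each input $x\in\mathcal X$ an output density $W_x$ on $\mathcal Y$. An $(N,\varepsilon,\delta)$-ID code consists of input distributions $Q_i$ and tests $\phi_i:\mathcal Y\to[0,1]$, $i\in[N]$, such that the outputs $F_i=Q_iW$ satisfy

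$$F_i(\phi_i)\ge1-\varepsilon,\qquad F_j(\phi_i)\le\delta\quad(j\ne i).$$

The supremum of such $N$ is $N^*(\varepsilon,\delta)$.

The AWGNC has inputs $x\in\mathbb R^n$ with $\|x\|^2\le nP$, and $W_x=\mathcal N(x,\mathrm I_n)$. Its capacity and dispersion are

$$C=\tfrac12\log(1+P),\qquad V=\frac{P(P+2)}{2(1+P)^2}.$$

Decoding sets, as used in [6], give the same $N^*$ on this channel. Indeed, given a test $\phi$ and finitely many nonatomic distributions $F_j$, some set has probability $F_j(\phi)$ under every $F_j$ [13].

### B. Erasure Decoding

An erasure code has codewords $x_1,\dots,x_M$ and disjoint decoding sets $\mathcal D_1,\dots,\mathcal D_M$. Outputs outside these sets are erased. Let $M^*(p,u)$ be the supremum of the sizes of codes such that, for every $j$,

$$W_{x_j}(\mathcal D_j^c)\le p,\qquad W_{x_j}\Big(\bigcup_{l\ne j}\mathcal D_l\Big)\le u.$$

These are the *total* and *undetected* error probabilities.

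Forney [10] found the optimal decoder and achievable exponents. Tan and Moulin [11] studied fixed errors. Hayashi and Tan [12] allowed $u=e^{-b\sqrt n}$ on DMCs, with a converse for random ensembles on additive channels. The Gaussian estimates that we need are proved below.

### C. Quantization

As in [3], [6], we round the inputs to a finite set. Put $\xi=e^{-n^2}$ and take a maximal $\xi$-separated subset of the power ball. By comparison of volumes, its size $m$ is at most $(1+2\sqrt{nP}/\xi)^n$, so

$$\log m=O(n^3). \tag{2}$$

Every input lies within distance $\xi$ of this set. Pinsker's inequality gives $|W_x(\phi)-W_{x'}(\phi)|\le\|x-x'\|/2$ for every test $\phi$. Rounding therefore turns an $(N,\varepsilon,\delta)$-ID code into an $(N,\varepsilon+\xi,\delta+\xi)$-ID code on $m$ inputs.

## III. The Cost of Missed Detections

The first theorem relates the two coding problems on a general channel. The second evaluates the result for the AWGNC.

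**Theorem 1.** Let $\varepsilon\ge0$, $\delta>0$, $\lambda=\varepsilon+\delta<1$ and $0<\eta\le\frac16\min\{\lambda,1-\lambda\}$. Every channel satisfies

$$\log N^*(\varepsilon,\delta)\ge\tfrac1{21}\,\eta^2\delta^2\,M^*(\lambda-\eta,\eta\varepsilon)-3. \tag{3}$$

If the channel has $m$ inputs, $2\le m<\infty$, then also

$$\log N^*(\varepsilon,\delta)\le16\,\eta^{-11}\delta^2\,M^*(\lambda+6\eta,\varepsilon)\log m+\log\frac m{\eta\delta}. \tag{4}$$

**Theorem 2.** Fix $P>0$ and $\lambda_0\in(0,1)$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and all $\varepsilon,\delta\ge e^{-cn}$ with $\varepsilon+\delta\le\lambda_0$, the AWGNC satisfies

$$\log\log N^*(\varepsilon,\delta)=nC-\sqrt{nV}\,\mathrm Q^{-1}(\varepsilon+\delta)+\log\varepsilon+2\log\delta+O\Big(\log\frac n{\varepsilon+\delta}+\frac{\log^2\varepsilon}n\Big). \tag{5}$$

The implied constant depends only on $P$ and $\lambda_0$. The lower bound holds without the term $(\log^2\varepsilon)/n$.

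*Remark 1.* For fixed $b>0$ and fixed $\varepsilon,\delta\in(0,1)$, Theorem 2 gives

$$\begin{aligned}
\log\log N^*(e^{-b\sqrt n},\delta)&=nC-\sqrt n\,\big(\sqrt V\,\mathrm Q^{-1}(\delta)+b\big)+O(\log n),\\
\log\log N^*(\varepsilon,e^{-b\sqrt n})&=nC-\sqrt n\,\big(\sqrt V\,\mathrm Q^{-1}(\varepsilon)+2b\big)+O(\log n).
\end{aligned}$$

It also shows that (1) holds along a sequence $\delta_n\to0$ exactly when $n^{-O(1)}\le\delta_n=O(n^{-1/2}\log n)$. For $\varepsilon=e^{-nE_1}$ and $\delta=e^{-nE_2}$ with $0<E_1,E_2\le c$, the asymptotic gap to capacity is

$$\sqrt{2V\min\{E_1,E_2\}}+E_1+2E_2,$$

with a relative error that vanishes as $E_1,E_2\to0$.

For $R>0$, let $E_{\rm ID}(R)$ be the supremum of those $E>0$ for which ID codes exist with

$$\log\log N_n\ge nR-o(n),\qquad\varepsilon_n\le e^{-nE+o(n)},\qquad\delta_n\to0.$$

Define $E_{\rm er}(R)$ in the same way for erasure codes, with $\log M_n,u_n,p_n$ in place of $\log\log N_n,\varepsilon_n,\delta_n$. An empty supremum is zero.

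**Corollary 1.** On every DMC and on the AWGNC, $E_{\rm ID}(R)=E_{\rm er}(R)$ for all $R>0$. On the AWGNC,

$$E_{\rm ID}(R)=C-R+O\big((C-R)^2\big)\qquad\text{as }R\uparrow C.$$

We prove the two theorems together, beginning with the lower bounds.

### Proof of achievability

We first prove (3), using random tags as in [14]. Take an erasure code of size $M$ with errors $(\lambda-\eta,\eta\varepsilon)$. Put

$$q=\lceil8/(\eta\delta)\rceil\le9/(\eta\delta),\qquad L=\lfloor M/q\rfloor.$$

If $L=0$, the claimed bound is negative. Otherwise keep $Lq$ codewords and label them by $[L]\times[q]$.

A message is a word $w\in[q]^L$. Its encoder picks $l\in[L]$ uniformly and sends codeword $(l,w_l)$. Its receiver accepts on $\mathcal D(w)=\bigcup_l\mathcal D_{l,w_l}$, accepts an erasure with probability $\delta/\lambda$, and rejects otherwise. The type-I error is at most

$$(\varepsilon/\lambda)(\lambda-\eta)+\eta\varepsilon\le\varepsilon.$$

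When $w'$ is sent, receiver $w$ accepts with probability at most $\delta-\eta\delta+f(w',w)$, where

$$f(w',w)=\frac1L\sum_{l=1}^LW_{x_{l,w'_l}}(\mathcal D(w)).$$

It therefore suffices to find many words with $f\le8/q$ for all ordered pairs.

Let $w,w'$ be independent and uniform. Each output belongs to $\mathcal D(w)$ with probability at most $1/q$. So with probability at least $1/2$, the word $w$ satisfies $\mathbb E_{w'}f(w',w)\le2/q$. Given such a $w$, $Lf$ is a sum of independent $[0,1]$-valued variables, and

$$\Pr[f>8/q]\le e^{-8L/q}\,\mathbb Ee^{Lf}\le e^{-8L/q+2(e-1)L/q}\le e^{-4L/q}.$$

Draw $\lceil e^{4L/q}/2\rceil$ independent words. Keep $w$ if $f(w',w)\le8/q$ for every other draw $w'$. Each draw is kept with probability at least $1/4$, so some outcome gives

$$\log N\ge4L/q-\log8\ge4M/q^2-3.$$

This proves (3).

The next lemma is a standard random coding bound. We use it in the converse as well.

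**Lemma 1.** Let $X$ be a random input and $Y$ its output. Suppose that $\mathcal B\subset\mathcal Y$ and $\mathcal T\subset\mathcal X\times\mathcal B$ satisfy

$$\Pr[(X,Y)\notin\mathcal T]\le p,\qquad\Pr[Y\in\mathcal B,\,(X,Y)\notin\mathcal T]\le v,\qquad\sup_y\Pr[(X,y)\in\mathcal T]\le\pi.$$

If $\eta,\pi>0$, $p+3\eta\le1$ and $0<s\le1$, then $M^*(p+3\eta,sv)\ge s\eta^2/\pi$.

*Proof.* Draw $L=\lceil s\eta/\pi\rceil$ independent copies of $X$ as codewords. Decode to $j$ if $x_j$ is the only codeword with $(x_j,y)\in\mathcal T$, and erase otherwise. For each $j$, the mean total error is at most $p+(L-1)\pi\le p+\eta$.

An undetected error requires that $Y\in\mathcal B$, that the transmitted codeword fail the test, and that another pass it. Its mean probability is at most $v(L-1)\pi\le\eta sv$.

By Markov's inequality, the total error exceeds $p+3\eta$ with probability at most $1-2\eta$, and the undetected error exceeds $sv$ with probability at most $\eta$. Hence some codebook has at least $\eta L$ codewords meeting both bounds. Discard the others and erase on their decoding sets. ∎

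For the AWGNC we use the auxiliary output distribution $G=\mathcal N(0,(1+P)\mathrm I_n)$, as in [6], [15]. If $\|x\|^2=nP$, then

$$\ell_x(x+z):=\log\frac{W_x(x+z)}{G(x+z)}=nC+\frac{2\langle x,z\rangle-P(\|z\|^2-n)}{2(1+P)}.$$

By rotation invariance, the law of $\ell_x$ under $W_x$ does not depend on $x$. It is continuous. It is also the law of a sum of $n$ i.i.d. variables with mean $C$, variance $V$ and a finite moment generating function near zero. Define $\gamma_p$ by $W_x(\ell_x\le\log\gamma_p)=p$.

**Lemma 2.** Under the hypotheses of Theorem 2, with $c$ small and $n_0$ large, put $\lambda=\varepsilon+\delta$ and $\eta=\lambda/n$. For $|p-\lambda|\le9\eta$,

$$\log\gamma_p=nC-\sqrt{nV}\,\mathrm Q^{-1}(\lambda)+O(\log(1/\eta)),\qquad\log\gamma_p\ge nC/2. \tag{6}$$

The same holds at blocklength $n+1$.

*Proof.* Fix $t_0>0$. Cramér's theorem [16, Ch. VIII], together with the Berry–Esseen theorem for bounded $t$, gives a constant $c_1>0$ such that

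$$W_x\big(\ell_x\le nC-t\sqrt{nV}\big)=\mathrm Q(t)\exp O\Big(\frac{1+|t|^3}{\sqrt n}\Big),\qquad-t_0\le t\le c_1\sqrt n.$$

On this range, $-(\log\mathrm Q)'(t)$ is at least a constant times $1+|t|$. Take $t=\mathrm Q^{-1}(\lambda)$, which is bounded below and at most $\sqrt{2cn}$. A shift of $t$ by $O((1+t^2)/\sqrt n)$ absorbs both the exponential factor and the ratio $p/\lambda=1+O(1/n)$. Since $1+t^2=O(\log(1/\eta))$, the expansion follows. The inequality in (6) follows for small $c$. Replacing $n$ by $n+1$ changes the main terms by $O(1)$. ∎

Now let $\eta=\lambda/n$. An input uniform on the sphere of radius $\varrho$ has output density

$$F^{(\varrho)}(y)=(2\pi)^{-n/2}e^{-(\|y\|^2+\varrho^2)/2}\,\mathbb E\cosh(\varrho\langle U,y\rangle),$$

where $U$ is a uniform unit vector. Thus $F^{(\varrho)}\ge e^{-1/2}F^{(\sqrt{nP})}$ whenever $nP\le\varrho^2\le nP+1$. The density $G$ is the mixture of the $F^{(\varrho)}$ with $\varrho^2/P\sim\chi_n^2$. By Stirling's formula, this interval has probability of order $n^{-1/2}$. Hence $F^{(\sqrt{nP})}\le K\sqrt n\,G$ for a constant $K$.

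Apply Lemma 1 with $X$ uniform on the power shell, $\mathcal B=\mathbb R^n$ and $\mathcal T=\{\ell_x(y)>\log\gamma_{\lambda-4\eta}\}$. We may take $v=1$ and, by Markov's inequality, $\pi=K\sqrt n/\gamma_{\lambda-4\eta}$. With $s=\eta\varepsilon$, the lemma and (3) give

$$\log N^*(\varepsilon,\delta)\ge\frac{\eta^5\,\varepsilon\,\delta^2\,\gamma_{\lambda-4\eta}}{21K\sqrt n}-3.$$

For small $c$, the first term is exponentially large. Lemma 2 now yields the lower bound in (5).

### Proof of converse

Steps 1–3 prove (4) by extracting an erasure code from an arbitrary $(N,\varepsilon,\delta)$-ID code on $m$ inputs. Step 4 treats the AWGNC.

**Step 1.** We pass to a large set of messages on which one input reveals almost nothing about any fixed yes/no property of the message. The idea is related to the wringing technique [17].

**Lemma 3.** For every real $k>0$, there is a nonempty $S\subset[N]$ with $|S|\ge Nm^{-k}$ and the following property. If $J$ is uniform on $S$ and $X\sim Q_J$, then every $f:S\to[0,1]$ satisfies

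$$\operatorname{Var}\big(\mathbb E[f(J)\mid X]\big)\le1/k. \tag{7}$$

*Proof.* For nonempty $A\subset[N]$, let $Q_A$ be the average of the $Q_i$ over $i\in A$. Choose $S$ to maximize

$$\log|S|-kH(Q_S).$$

Comparison with $[N]$ gives $\log|S|\ge\log N-k\log m$.

Let $A$ be a nonempty proper subset of $S$, and put $\alpha=|A|/|S|$. By maximality,

$$H(Q_S)-H(Q_A)\le\frac1k\log\frac1\alpha,\qquad H(Q_S)-H(Q_{S\setminus A})\le\frac1k\log\frac1{1-\alpha}.$$

Averaging with weights $\alpha$ and $1-\alpha$ gives $I(X;\mathbf 1_A(J))\le(\log2)/k$. By Pinsker's inequality, this mutual information is at least $2\operatorname{Var}(\Pr[J\in A\mid X])$. So (7) holds for indicator functions. Its left side is convex in $f$, which gives the general case. ∎

**Step 2.** Suppose that $\delta\ge\eta^3/4$. Put $k=\log(\eta N)/\log m$. If $k\le0$, then $N$ satisfies the bound in (4). Otherwise take $S,J,X$ from Lemma 3, so that $|S|\ge1/\eta$, and let $Y$ be the output for $X$. Define

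$$b(y)=\mathbb E[1-\phi_J(y)],\qquad b(x,y)=\mathbb E[1-\phi_J(y)\mid X=x].$$

Thus $b(y)$ is the fraction of receivers that reject $y$. In $b(x,y)$, each receiver is weighted by how likely its message is to produce $x$.

Since $J$ and $Y$ are independent given $X$, the two error constraints give

$$\mathbb E\,b(X,Y)\le\varepsilon,\qquad\mathbb E\,b(Y)\ge1-\delta-\frac1{|S|}\ge1-\delta-\eta. \tag{8}$$

Set

$$\mathcal B=\{y:b(y)\ge2\eta\},\qquad\mathcal T=\{(x,y):y\in\mathcal B,\ b(x,y)\le b(y)-\eta\}.$$

We check the three hypotheses of Lemma 1.

- The difference $b(y)-b(x,y)$ is at most $1$ on $\mathcal T$ and at most $2\eta$ elsewhere. By (8), its mean is at least $1-\lambda-\eta$. So we may take $p=\lambda+3\eta$.
- If $y\in\mathcal B$ and $(x,y)\notin\mathcal T$, then $b(x,y)>\eta$. By (8), we may take $v=\varepsilon/\eta$.
- For fixed $y$, the variable $b(X,y)$ has mean $b(y)$ and, by (7), variance at most $1/k$. So we may take $\pi=1/(k\eta^2)$.

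Lemma 1 with $s=\eta$ gives $M^*(\lambda+6\eta,\varepsilon)\ge k\eta^5$. Since $\log N=k\log m+\log(1/\eta)$ and $16\delta^2\eta^{-6}\ge1$, we obtain (4).

**Step 3.** Suppose that $\delta<\eta^3/4$, so that $\varepsilon\ge\eta$. Put $k=\lfloor\log(\delta N)/\log m\rfloor$. Then

$$\log N\le k\log m+\log(m/\delta), \tag{9}$$

and we may assume that $k\ge1$.

Let $J$ be uniform on $[N]$. Given $J$, draw $\mathbf X=(X_1,\dots,X_k)$ i.i.d. from $Q_J$. Let $X$ be a uniformly chosen entry of $\mathbf X$, and let $Y$ be its output. Given $\mathbf X$, the density of $Y$ is $\widehat F=\frac1k\sum_lW_{X_l}$. Unconditionally it is $\overline F=\frac1N\sum_iF_i$.

Given $\mathbf X$, draw $J'$ from the posterior law of $J$, independently of everything else. Then

$$\Pr[J'=J]=\sum_{\mathbf x,i}\Pr[J=i,\mathbf X=\mathbf x]\,\Pr[J=i\mid\mathbf X=\mathbf x]\le\frac{m^k}N\le\delta.$$

Also $1/N\le\delta$. The type-II constraint therefore gives

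$$\mathbb E\,F_{J'}(\phi_J)\le2\delta,\qquad\mathbb E\,\overline F(\phi_J)\le2\delta. \tag{10}$$

We claim that, for $\gamma=k\eta^3/(16\delta^2)$,

$$\Pr[W_X(Y)\le\gamma\overline F(Y)]\le\varepsilon+3\eta. \tag{11}$$

Suppose not. Give each event $A$ the weight $\mathbb E[\phi_J(Y)\mathbf 1_A]$. By the type-I constraint, the event in (11) has weight greater than $3\eta$. We remove two events from it.

- The event $\overline F(Y)>(2\delta/\eta)F_J(Y)$ has weight at most $\frac\eta{2\delta}\mathbb E\,\overline F(\phi_J)\le\eta$.
- The event $\widehat F(Y)-W_X(Y)/k>F_J(Y)/\eta$ has probability at most $\eta$, by Markov's inequality. Indeed, given $J,X,Y$, the other $k-1$ entries are i.i.d. from $Q_J$.

What remains has weight at least $\eta$. On it, $\widehat F(Y)\le\Lambda F_J(Y)$, where

$$\Lambda=\frac1\eta+\frac{2\gamma\delta}{k\eta}.$$

Thus $g_i=\phi_i(Y)\mathbf 1\{\widehat F(Y)\le\Lambda F_i(Y)\}$ satisfies $\mathbb Eg_J\ge\eta$. Given $(\mathbf X,Y)$, the messages $J$ and $J'$ are i.i.d. Jensen's inequality and (10) now give

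$$\eta^2\le\mathbb E[g_Jg_{J'}]\le\mathbb E\int\phi_J\,\mathbf 1\{\widehat F\le\Lambda F_{J'}\}\,d\widehat F\le\Lambda\,\mathbb E\,F_{J'}(\phi_J)\le2\delta\Lambda<\frac{3\eta^2}4.$$

This contradiction proves (11).

Apply Lemma 1 with $\mathcal B=\mathcal Y$ and $\mathcal T=\{W_x(y)>\gamma\overline F(y)\}$. The parameters are $p=\lambda+3\eta$, $v=1$, $\pi=1/\gamma$ and $s=\varepsilon$. We get

$$M^*(\lambda+6\eta,\varepsilon)\ge\varepsilon\eta^2\gamma\ge\frac{k\eta^6}{16\delta^2}.$$

With (9), this proves (4) and completes the proof of Theorem 1.

**Step 4.** For the AWGNC, put

$$\eta=\lambda/n,\qquad a=\log(1/\varepsilon),\qquad\omega=\log(1/\eta)+a^2/n.$$

Quantize as in Section II-C and apply (4). By (2),

$$\log N^*(\varepsilon,\delta)\le O(n^3)\big(\eta^{-11}\delta^2M^*(\lambda+7\eta,2\varepsilon)+1\big). \tag{12}$$

It remains to bound the size $M$ of an erasure code with errors $(\lambda+7\eta,2\varepsilon)$. Append one coordinate, ignored by the decoder, to put all codewords on the power shell. In view of Lemma 2, we continue to write $n$ for the blocklength.

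In the spirit of Delsarte's method [18], we estimate a positive definite quadratic form from both sides. All inner products and norms of functions are taken with respect to $G$. For $0\le r\le1$, let

$$T_rf(y)=\mathbb Ef(ry+\beta Z'),\qquad\beta^2=(1-r^2)(1+P),\qquad Z'\sim\mathcal N(0,\mathrm I_n).$$

These Ornstein–Uhlenbeck operators are self-adjoint, preserve means, and satisfy $T_rT_{r'}=T_{rr'}$. Nelson's inequality [19] states that $\|T_{\sqrt r}f\|_2\le\|f\|_{1+r}$. Hence

$$G(f)^2\le\|T_{\sqrt r}f\|_2^2=\langle f,T_rf\rangle\le\|f\|_{1+r}^2. \tag{13}$$

Take $r=1-t$ with $t=4a/(nC)$. For small $c$, we have $t\le1/2$ and $a\le n$.

Put $d_x(z)=|\|z\|^2-n|+|\langle x,z\rangle|$. Gaussian and chi-square tail bounds give a number $d_0=O(\sqrt{n\log(1/\eta)})=O(n)$ such that $\Pr[d_x(Z)>d_0]\le\eta$ for standard normal $Z$. With $\gamma=\gamma_{\lambda+9\eta}$, define

$$\mathcal A_j=\{y\in\mathcal D_j:\ell_{x_j}(y)\le\log\gamma,\ d_{x_j}(y-x_j)\le d_0\},\qquad h_j=\frac{W_{x_j}}G\,\mathbf 1_{\mathcal A_j}.$$

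The $h_j$ have disjoint supports, with $0\le h_j\le\gamma$ and $\eta\le G(h_j)\le1$. By (13),

$$M^2\eta^2\le\sum_{j,l}\langle h_j,T_rh_l\rangle. \tag{14}$$

For the diagonal terms, (13) and $\log\gamma\ge nC/2$ give

$$\langle h_j,T_rh_j\rangle\le\gamma^{2r/(1+r)}\le\gamma^{1-t/2}\le\gamma\varepsilon. \tag{15}$$

For the other terms, fix $j$ and write $x=x_j$ and $\mathcal U=\bigcup_{l\ne j}\mathcal D_l$. Let $Y=x+Z$ and $Y'=rY+\beta Z'$, with $Z,Z'$ independent. Then

$$\sum_{l\ne j}\langle h_j,T_rh_l\rangle\le\gamma\Pr[Y\in\mathcal A_j,\ Y'\in\mathcal U]. \tag{16}$$

We compare this probability with the undetected error $W_x(\mathcal U)\le2\varepsilon$.

The law of $Y'$ is $W'=\mathcal N(rx,\sigma^2\mathrm I_n)$, where $\sigma^2=1+(1-r^2)P$. Since $\log\sigma^2\ge1-\sigma^{-2}$,

$$\log\frac{W'(x+z)}{W_x(x+z)}\le\frac{1-\sigma^{-2}}2(\|z\|^2-n)-\frac t{\sigma^2}\langle x,z\rangle\le O(t)\,d_x(z). \tag{17}$$

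Next, $Y'-x=\mu+\beta Z'$ with $\mu=Z-tY$. On $\{Y\in\mathcal A_j\}$, the vectors $Z$, $Y$ and $\mu$ have norm $O(\sqrt n)$, so $d_x(\mu)\le d_0+O(tn)$. Given $Y$, the inequalities

$$|\langle\mu,Z'\rangle|\le\|\mu\|\sqrt{2a},\qquad|\langle x,Z'\rangle|\le\|x\|\sqrt{2a},\qquad\|Z'\|^2\le5n$$

all hold except with probability at most $5e^{-a}=5\varepsilon$. As $t$ and $\beta^2$ are $O(a/n)$, they imply $d_x(Y'-x)\le d_0+O(a)$.

Where this last bound holds, (17) is at most $O(ad_0/n+a^2/n)=O(\omega)$. Changing measure from $W'$ to $W_x$ on that set gives

$$\Pr[Y\in\mathcal A_j,\ Y'\in\mathcal U]\le5\varepsilon+e^{O(\omega)}W_x(\mathcal U)\le\varepsilon e^{O(\omega)}.$$

Together with (14)–(16), this yields $M\le\gamma\varepsilon e^{O(\omega)}$. For small $c$, the quantity $\gamma\varepsilon\delta^2$ exceeds one, so (12) becomes

$$\log N^*(\varepsilon,\delta)\le\gamma\,\varepsilon\,\delta^2\,e^{O(\omega)}.$$

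Taking logarithms and using (6) proves Theorem 2. ∎

### Proof of Corollary 1

Given erasure codes with errors $(p_n,u_n)$, apply (3) with $\eta=1/n$, $\varepsilon=nu_n$ and $\delta=p_n+6/n$. Given ID codes, increase $\delta_n$ to at least $6/n$, quantize in the Gaussian case, and apply (4) with $\eta=1/n$. In both directions the sizes change by polynomial factors and finite exponents are preserved. Hence $E_{\rm ID}=E_{\rm er}$.

On the AWGNC, let $\Delta=C-R$ be small. The lower bound of Theorem 2, with $\varepsilon=e^{-n\Delta}$ and $\delta=1/n$, gives $E_{\rm ID}(R)\ge\Delta$. The upper bound with $\delta=1/4$ gives a constant $K>0$ such that $E-KE^2\le\Delta$ whenever $0<E<\min\{E_{\rm ID}(R),c\}$. This inequality fails at $E=\Delta+5K\Delta^2$, so $E_{\rm ID}(R)\le\Delta+5K\Delta^2$. ∎

*Remark 2.* The term $(\log^2\varepsilon)/n$ cannot be removed from (5). To see this, take $\lceil e^{nR}\rceil$ independent codewords uniform on the power shell, with $0<R<C$. Use Forney's rule [10]: decode to $j$ if $e^{-nE}W_{x_j}(y)>\sum_{l\ne j}W_{x_l}(y)$. The average undetected error is at most $e^{-nE}$.

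Put $\theta=\sqrt{P(1+P)}$ and fix $\tau_0$ with $\sqrt{1-e^{-2R}}<\tau_0<\sqrt{P/(1+P)}$. The cosine $\tau$ between $Y$ and a wrong codeword has density $O(\sqrt n)(1-\tau^2)^{(n-3)/2}$. So, with probability tending to one, no wrong codeword has $\tau>\tau_0$.

The function $\theta\tau+\frac12\log(1-\tau^2)$ increases up to $\tau_0$, and $\|x_l\|\|Y\|/n\to\theta$ in probability. By Markov's inequality, the wrong codewords satisfy $\sum_le^{\langle x_l,Y\rangle}\le e^{n\theta\tau_0+o(n)}$ with probability tending to one. The transmitted codeword has $\langle x,Y\rangle/n\to P$ in probability. The total error therefore vanishes when $E<P-\theta\tau_0$. After expurgation, Corollary 1 gives

$$E_{\rm ID}(R)\ge P-\sqrt{P(1+P)(1-e^{-2R})}=\Delta+\frac{1+2P}{2P}\Delta^2+O(\Delta^3).$$

The coefficient of $\Delta^2$ is positive, whereas (5) without that term would force $E_{\rm ID}(R)=\Delta$.

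## IV. Conclusion

Up to the slack and polynomial factors of Theorem 1, missed detections in identification behave as undetected errors in transmission, and false activations contribute a factor $\delta^2$ on every finite-input channel. On the AWGNC this gives the terms $\log\varepsilon+2\log\delta$ and a missed-detection exponent that is linear in the gap to capacity, with slope one.

Corollary 1 identifies the two exponents at all rates, but we have evaluated them only to first order at capacity. When both errors are exponentially small, (5) also leaves undetermined a term of order $\min\{E_1,E_2\}$ in the rate. Finding it is a natural next step.

## References

[1] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[2] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

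[3] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.

[4] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[5] S. Watanabe, "Minimax converse for identification via channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 1, 2022.

[6] Z. Liu, Y. Li, H. Zhang, J. Wang, G. Yan, and Z. Ma, "Second-order identification capacity of AWGN channels," arXiv:2404.13685, 2024.

[7] M. A. Mross, C. Deppe, and E. A. Jorswieck, "The second-order coding rate of identification with noiseless feedback," arXiv:2611.41107, 2026.

[8] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Rate-reliability tradeoff for deterministic identification over Gaussian channels," arXiv:2602.12182, 2026.

[9] R. Ahlswede, N. Cai, and Z. Zhang, "Erasure, list, and detection zero-error capacities for low noise and a relation to identification," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

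[10] G. D. Forney, Jr., "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, vol. 14, no. 2, 1968.

[11] V. Y. F. Tan and P. Moulin, "Fixed error asymptotics for erasure and list decoding," arXiv:1402.4881, 2014.

[12] M. Hayashi and V. Y. F. Tan, "Asymmetric evaluations of erasure and undetected error probabilities," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[13] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific J. Math.*, vol. 1, 1951.

[14] R. Ahlswede and G. Dueck, "Identification in the presence of feedback: A discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[15] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[16] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

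[17] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, no. 3, 1982.

[18] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[19] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.
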